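# How Many Votes Does the Bradley–Terry Assumption Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood certificates for pairwise-vote leaderboards assume that the Bradley–Terry model holds exactly. When it does not, they can certify the wrong leader with probability close to one. We remove this assumption and determine what its removal costs. Our stopping rule is anytime valid under every sampling rule, provided the win probabilities are strongly stochastically transitive with respect to one ranking. They may otherwise be arbitrary, and may change adversarially between votes. On stationary instances, our routing rule attains the smallest possible first-order vote count for this guarantee. We compare this count with the optimum $T$ of a procedure that is allowed to assume Bradley–Terry. For every ranking claim on $K$ models and every score vector, the stronger guarantee costs at most $(2+\varepsilon)T+O_\varepsilon(K)$. The constant 2 is optimal, and the additive term is necessary up to a logarithm. The constant falls to $3/2$ for conjunctions of pairwise orderings, and to $1$ for top-$k$ sets and quality–cost frontiers with many close contenders. These last bounds are attained in polynomial time per vote.

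## 1 Introduction

A leaderboard such as Chatbot Arena (Chiang et al., 2024) turns pairwise votes into claims about which models are best. Anonymous (2026) attaches an error level to such claims. Their procedure, CERTIFY, stops when every parameter region supporting a different answer has a large likelihood deficit. Their main theorem (Theorem 3.2) shows that this rule errs with probability at most $\delta$ under any sampling rule. Their Theorem 3.3 bounds the expected number of votes. Both results require the votes to follow one fixed Bradley–Terry (BT) model (Bradley and Terry, 1952).

That requirement fails on the motivating data. The same paper finds Arena win rates up to 5.5 standard errors from the fit, although it finds no preference cycles. It suggests that such a misfit affects only speed (its Appendix G.6). In general it also affects validity. Under misspecification the fitted order depends on which pairs are compared (Tang et al., 2025), and further votes can strengthen a false certificate (Example 2.3).

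Earlier work offers either an exact parametric constant or a weaker assumption. Goldberger and Rudi (2026) attain the optimal constant for top-$k$ identification, given a known parametric model and bounded scores. Heckel et al. (2019), the closest work to ours, rank by Borda score without assuming transitivity. They show that parametric assumptions save at most logarithmic factors for partitions into rank groups, when win probabilities are bounded away from 0 and 1. Ren et al. (2020) obtain top-$k$ bounds, tight up to a logarithm on a class of instances, under transitivity and a triangle inequality. Gharat et al. (2026) find the exact constant for a Condorcet winner. General theory characterises the constant of each stationary model as the value of a game (Chernoff, 1959; Degenne and Serré, 2026), but it does not compare these values across models.

*Can a leaderboard be certified from its order structure alone, and how many more votes does this take than the best Bradley–Terry procedure?*

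One might expect a large loss. BT carries evidence along every path of the comparison graph, and it has $K-1$ parameters where the transitive model has $\binom K2$. We show that the loss can be avoided by re-pairing the models. Each model keeps its share of the votes, and its opponents are redrawn among models of similar strength, in proportion to their own shares. In such a design, weighted win rates carry nearly all of the parametric information, and they respect the true order under transitivity alone.

We make three contributions.

1. **Validity without a parametric model or stationarity.** We give a rule with threshold $\ln(1/\delta)$ that is $\delta$-correct for all claims at once, under any sampling rule (Theorem 3.2). Its vote count matches the lower bound for this guarantee (Theorem 3.3).
2. **The sharp price of that validity.** Every design can be converted into one of about twice the size that supplies the same evidence without BT (Theorem 4.1). No bound on the scores is needed, and the factor 2 cannot be improved (Theorem 4.3).
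3. **A smaller price for the usual claims.** The factor is at most $3/2$ for all pairwise claims, and it tends to 1 for crowded top-$k$ and frontier claims (Theorem 4.2). There we match the optimal constant of Goldberger and Rudi (2026) without relying on their model.

The first contribution combines two known tools: Chernoff's randomised design and betting by reverse information projection (Li, 1999; Grünwald et al., 2024). Tuynman and Mathieu (2026) apply the latter to voting systems, and Hsu and Shekhar (2026) apply it to model evaluation. The main new results are those of Section 4.

## 2 Problem Formulation

**Votes and rankings.** There are $K\ge2$ models and $m=\binom K2$ pairs. A *preference matrix* is a matrix $Q\in[0,1]^{K\times K}$ with $Q_{ij}+Q_{ji}=1$. For models $i\ne j$ and a ranking $\pi$, define the *regions*
$$C_{j\succeq i}=\{Q:\ Q_{jl}\ge Q_{il}\text{ for all }l\in[K]\},\qquad C_\pi=\bigcap_{j\succ_\pi i}C_{j\succeq i}.$$
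Both are compact and convex. Membership in $C_\pi$ is *strong stochastic transitivity*: a better model does at least as well against every opponent.

In round $t$, the sampling rule chooses a distribution $q_t$ on pairs and the environment chooses a preference matrix $P_t$. Both are measurable with respect to the past $\mathcal F_{t-1}$, and $q_t$ may be a point mass. The winner $I_t$ and loser $J_t$ satisfy
$$\mathbb P(I_t=i,\ J_t=j\mid\mathcal F_{t-1})=q_{t,ij}P_{t,ij}.$$

**Definition 2.1 (Ordinal model).** *The votes follow the ordinal model if there is a fixed ranking $\pi^\star$ with $P_t\in C_{\pi^\star}$ for all $t$.*

BT is the case $P_t\equiv P^\theta$, where $P^\theta_{ij}=\sigma(\theta_i-\theta_j)$ and $\sigma(x)=1/(1+e^{-x})$. We say that $\theta$ *fits* $\pi$ if $i\succ_\pi j$ implies $\theta_i\ge\theta_j$. This is equivalent to $P^\theta\in C_\pi$. The ordinal model also contains every other monotone symmetric link, mixtures of voters who share the ranking, and arbitrary drift that preserves the ranking.

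**Claims.** A *claim* is a nonconstant map $\mathrm{ans}$ from rankings onto a set of answers. An algorithm with stopping time $\tau$ and output $\hat a$ is *$\delta$-correct* if $\mathbb P(\tau<\infty,\ \hat a\ne\mathrm{ans}(\pi^\star))\le\delta$ in every ordinal environment.

A claim is *pairwise* if each answer $a$ has a set $E_a$ of ordered pairs such that
$$\mathrm{ans}(\pi)=a\iff i\succ_\pi j\text{ for all }(i,j)\in E_a .$$
The full ranking is pairwise. So is a top-$k$ set $A$, with $E_A=A\times A^c$.

The quality–cost frontier $F=\{i:\text{no }j\succ_\pi i\text{ has cost }c_j\le c_i\}$ is also pairwise. Its members have distinct costs; list them as $f_1,\dots,f_r$ by increasing cost. For $j\notin F$, let $f(j)$ be the costliest member with cost at most $c_j$. Then $E_F$ consists of the $K-1$ pairs $(f_{s+1},f_s)$ and $(f(j),j)$. Indeed, these relations say exactly that the best model within each budget is the costliest affordable member of $F$.

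**Prices.** A *design* $w$ puts a weight $w_{ij}=w_{ji}\ge0$ on each pair. Its size is $|w|=\sum_{i<j}w_{ij}$, and its degrees are $d_i=\sum_{l\ne i}w_{il}$. With $\mathrm{kl}$ the binary relative entropy, put $D(w;P,Q)=\sum_{i<j}w_{ij}\,\mathrm{kl}(P_{ij},Q_{ij})$. The ordinal and BT prices are
$$S_C(w;P)=\min_{Q\in C}D(w;P,Q),\qquad B_\pi(w;\theta)=\inf_{\theta'\text{ fits }\pi}D(w;P^\theta,P^{\theta'}).$$
Both are nondecreasing, homogeneous and superadditive in $w$.

**Assumption 2.2 (Stable instance).** *$P_t\equiv P$ has entries in $(0,1)$ and lies in some $C_\pi$. All such $\pi$ have the same answer $a$.*

This assumption is used for vote counts only, never for validity.

**Sample complexity.** Call $\pi$ *wrong* if $\mathrm{ans}(\pi)\ne a$. Define
$$\begin{aligned}
T_{\rm BT}(\theta)&=\inf\{|w|:\ B_\pi(w;\theta)\ge1\text{ for all wrong }\pi\},\\
T_{\rm ord}(P)&=\inf\{|w|:\ S_{C_\pi}(w;P)\ge1\text{ for all wrong }\pi\},\\
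T_{\rm pair}(P)&=\inf\{|w|:\ S_{C_{j\succeq i}}(w;P)\ge1\text{ for all }(i,j)\in E_a\},
\end{aligned}$$
the last for pairwise claims. At $P=P^\theta$, the sets of alternatives are nested, so $T_{\rm BT}\le T_{\rm ord}\le T_{\rm pair}$.

Every procedure that is correct under BT, including CERTIFY, needs at least $(T_{\rm BT}-o(1))\ln(1/\delta)$ votes in expectation (Appendix B). This is our benchmark.

**Example 2.3 (A false certificate).** Let $K=4$ and $P_{ij}=3/4$ for all $i<j$. This matrix is ordinal and its leader is model 1. Sample $\{1,4\}$, $\{2,3\}$ and $\{3,4\}$ in rotation. These pairs form a tree, so the BT fit reproduces their empirical log-odds. Up to a shift, it converges to $(\ln3,\,2\ln3,\,\ln3,\,0)$.

The likelihood deficit of every alternative to "model 2 is best" then grows linearly, while the threshold of Anonymous (2026) grows logarithmically. Their stopping rule therefore fires almost surely. The deficits are at most $t\ln2$, so the stopping time diverges as $\delta\to0$. Hence the rule certifies model 2 with probability tending to one.

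## 3 Vote Routing without a Parametric Model

The procedure forecasts each vote and compares its forecast with the closest matrix in each region. Let $p_t$ be an $\mathcal F_{t-1}$-measurable preference matrix with entries in $(0,1)$. The *evidence* against a region $C$ is
$$Z_t(C)=\sum_{s\le t}\ln\frac{p_{s,I_sJ_s}}{Q^C_{s,I_sJ_s}},\qquad Q^C_s\in\arg\min_{Q\in C}D(q_s;p_s,Q).$$

**Definition 3.1 (Stopping rule).** *Each answer $a$ has a cover $\mathfrak C_a$ and a threshold $\beta$, in one of two modes.*

- *Full mode, for any claim: $\mathfrak C_a=\{C_\pi:\mathrm{ans}(\pi)\ne a\}$ and $\beta=\ln(1/\delta)$.*
- *Pair mode, for pairwise claims: $\mathfrak C_a=\{C_{j\succeq i}:(i,j)\in E_a\}$ and $\beta=\ln(m/\delta)$.*

*The answer $a$ passes at time $t$ if $Z_t(C)\ge\beta$ for all $C\in\mathfrak C_a$. The rule stops when some answer passes, and returns it.*

**Theorem 3.2 ($\delta$-correctness).** *Consider the ordinal model, either mode, any sampling rule and any forecasts. With probability at least $1-\delta$, no false answer to any claim passes at any time.*

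The proof is in Appendix A. The probability that a vote favours a given model is linear in $P_t$, and each region is convex. This is why drift requires no correction.

**Choosing the next comparison.** The router draws a pair from the design that would be optimal if the forecast were true.

> **Algorithm 1** Ordinal certification
>
> For $t=1,2,\dots$:
> 1. Set $p_{t,ij}=(W_{ij}+1)/(W_{ij}+W_{ji}+2)$, where $W_{ij}$ counts earlier wins of $i$ over $j$.
> 2. Rank the models by the row sums of $p_t$. Let $a_t$ be the answer of that ranking.
> 3. Find $w_t$ maximising $\min_{C\in\mathfrak C_{a_t}}S_C(w;p_t)$ over $|w|=1$, to within $1/t$.
> 4. Draw a pair from $q_t=(1-t^{-1/4})w_t+t^{-1/4}\,\mathrm{Unif}$ and observe the vote.
> 5. Update $Z_t(C)$ for every region of the mode, and apply Definition 3.1.

**Computation.** Full mode maintains $K!$ regions. Pair mode maintains $2m$, and its projections are explicit because the constraints of $C_{j\succeq i}$ separate over opponents. Set $Q_{ij}=\min\{p_{ij},1/2\}$. For each $l\notin\{i,j\}$ with $p_{il}>p_{jl}$, set
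$$Q_{il}=Q_{jl}=\frac{q_{il}p_{il}+q_{jl}p_{jl}}{q_{il}+q_{jl}},\tag{1}$$
using any common value if both weights vanish. All other pairs keep their forecast. Step 3 is then an explicit concave program in $m$ variables, so each round takes polynomial time.

**Theorem 3.3 (Exact certification time).** *Under Assumption 2.2, every $\delta$-correct algorithm has $\liminf_{\delta\to0}\mathbb E[\tau]/\ln(1/\delta)\ge T_{\rm ord}(P)$. Algorithm 1 has $\mathbb E[\tau]<\infty$ for every $\delta$, and*
$$\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}=T_{\rm ord}(P)\ \text{ in full mode},\qquad \limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\le T_{\rm pair}(P)\ \text{ in pair mode}.$$

Appendix B gives the proof.

**Remark 3.4 (Archives).** The evidence $Z_t$ uses the probabilities $q_t$, and it benefits from common opponents only when sampling is randomised. If $P_t\equiv P$, neither is needed. Following Wasserman et al. (2020), use
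$$\sum_{s\le t}\ln p_{s,I_sJ_s}-\max_{Q\in C}\sum_{s\le t}\ln Q_{I_sJ_s}$$
with threshold $\ln(1/\delta)$. For every $C\ni P$, this is at most the logarithm of the one supermartingale $\prod_s p_{s,I_sJ_s}/P_{I_sJ_s}$. The conclusion of Theorem 3.2 therefore still holds.

## 4 The Price of Dropping Bradley–Terry

We now suppose that the votes do follow BT, and ask what Algorithm 1 loses by not relying on it. Throughout, $P=P^\theta$ for an arbitrary $\theta\in\mathbb R^K$, and we omit $P$ and $\theta$ from the notation. Fix any $\eta\in(0,1)$ and put $\kappa=(1-\eta)^{-4}$. The algorithm does not depend on $\eta$.

**Converting a design.** One conversion works for all rankings, and hence for all claims.

**Theorem 4.1 (Transfer).** *For every design $w$ with positive degrees, there is a design $w'$ with*
$$|w'|\le\kappa\Big(2|w|+\frac{12K}{\eta^3}\Big),\qquad S_{C_\pi}(w')\ge\min\{1,B_\pi(w)\}\quad\text{for every ranking }\pi .$$

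**Theorem 4.2 (Price of ordinal validity).** *Under Assumption 2.2, the following bounds hold.*

*(a) For every claim,*
$$T_{\rm ord}\le\kappa\Big(2T_{\rm BT}+\frac{12K}{\eta^3}\Big).$$

*(b) For every pairwise claim,*
$$T_{\rm pair}\le\kappa\Big(\frac32T_{\rm BT}+\frac{4K\log_2K}{\eta^3}\Big).$$

*(c) For top-$k$, with $\Delta$ the gap between the $k$th and $(k+1)$th scores,*
$$T_{\rm pair}\le\kappa\Big((1+2\eta)\Big(T_{\rm BT}+\frac4{\eta^2\Delta^2}\Big)+\frac{4K}{\eta^3}\Big).$$

*(d) For a quality–cost frontier $F$, with $\Delta=\min_{(i,j)\in E_F}(\theta_i-\theta_j)$,*
$$T_{\rm pair}\le\kappa\Big((1+\eta)\Big(T_{\rm BT}+\frac{4|F|}{\eta\Delta^2}\Big)+\frac{4K}{\eta^3}\Big).$$

Both theorems are proved in Appendix C. Taking $\eta=\min\{1/2,(K/T_{\rm BT})^{1/4}\}$ in (a) gives
$$T_{\rm BT}\le T_{\rm ord}\le2T_{\rm BT}+O\big(K^{1/4}T_{\rm BT}^{3/4}+K\big),$$
with an absolute implied constant.

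**When the assumption saves nothing.** By (c), $T_{\rm pair}/T_{\rm BT}\to1$ along any sequence of top-$k$ instances with $K+\Delta^{-2}=o(T_{\rm BT})$. This condition says that the claim needs many votes per model, and many more than its closest single comparison. Part (d) gives the same conclusion when $K+|F|\Delta^{-2}=o(T_{\rm BT})$.

For example, take a leader with $K-1$ challengers at distance $\Delta$, and let $K\to\infty$ and $\Delta\to0$. Both $T_{\rm BT}$ and $T_{\rm pair}$ are $(4+o(1))K/\Delta^2$. Assuming only a Condorcet winner, the optimal constant is $(8+o(1))K/\Delta^2$ (Gharat et al., 2026, Theorem 1). Here the whole advantage of BT comes from transitivity.

**Sharpness.** Both terms of (a) are needed.

**Theorem 4.3 (Lower bounds).**

*(a) For every $n\ge1$ and $s>0$, there is a claim on $K=6n$ models and a stable $\theta$ with*
$$T_{\rm BT}\le\frac{2n\cosh^4(6s)}{s^2},\qquad T_{\rm ord}\ge\frac{4n}{s^2\,(1+9/(2n))}.$$
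*Hence no bound $T_{\rm ord}\le cT_{\rm BT}+f(K)$ holds for all claims with $c<2$, whatever the function $f$.*

*(b) For top-1 with $\theta_i=-i$,*
$$T_{\rm BT}\le10(1+\ln K),\qquad T_{\rm ord}\ge\frac{K-1}{1+2\ln K}.$$
*Hence any such bound has $f(K)=\Omega(K/\ln K)$, whatever the constant $c$.*

**Undirected collection.** A platform may prefer to keep its own sampling scheme. Under a fixed positive design $w$ of size one, $Z_t(C)/t\to S_C(w)$ almost surely (Appendix B). For uniform or popularity-weighted pairing, this rate is close to the BT rate on every close pair.

**Proposition 4.4.** *Let $w_{il}=\nu_i\nu_l$ with $\nu>0$, and let $g=\theta_i-\theta_j>0$. Put $B_{ij}=\inf\{D(w;P^\theta,P^{\theta'}):\theta'_j\ge\theta'_i\}$. Then*
$$e^{-g}B_{ij}\le S_{C_{j\succeq i}}(w)\le B_{ij}.$$

At a gap of $0.05$, less than 5% of the evidence rate is lost, regardless of $K$ and the other scores. Theorem 4.3 and Proposition 4.4 are proved in Appendix D.

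**Remark 4.5 (Two attributes).** For the two-attribute frontier of Anonymous (2026), each vote concerns one attribute. Replace rankings by pairs of rankings and regions by their products. The full-mode proofs of Theorems 3.2 and 3.3 are unchanged. Prices add across attributes, and $\min\{1,x\}+\min\{1,y\}\ge\min\{1,x+y\}$. Applying Theorem 4.1 to each attribute gives Theorem 4.2(a) with $2K$ in place of $K$.

**Scope.** Strong transitivity remains an assumption, and an absence of observed cycles does not establish it. Our vote counts are first order in $\ln(1/\delta)$. Since the forecasts must be learned, the smaller threshold does not by itself imply fewer votes at moderate $\delta$. The additive constants are not optimised. The claim in Theorem 4.3(a) is artificial, and the best constant for pairwise claims remains open between 1 and $3/2$.

## AI Use Statement

This paper, including its proofs, was written by an AI system (Claude). It reports no experiments.

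## A Correctness of the Stopping Rule

The first lemma is the reverse information projection inequality (Li, 1999), specialised to our regions.

**Lemma A.1.** *Let $C$ be a region, let $|q|=1$, and let $p$ have entries in $[c,1-c]$ with $c>0$. Then $D(q;p,\cdot)$ has a minimiser $Q$ over $C$ with entries in $[c,1-c]$. It is unique on the pairs with $q_{ij}>0$, and*
$$\sum_{i\ne j}q_{ij}P_{ij}\frac{p_{ij}}{Q_{ij}}\le1\qquad\text{for every }P\in C .$$

*Proof.* Clipping to $[c,1-c]$ is nondecreasing and commutes with $x\mapsto1-x$, so it maps $C$ into itself. It increases no term of $D(q;p,\cdot)$. Existence then follows from compactness, and uniqueness from strict convexity.

We have $D(q;p,Q)=\sum_{i\ne j}q_{ij}p_{ij}\ln(p_{ij}/Q_{ij})$. Since $C$ is convex, the derivative at $Q$ in the direction $P-Q$ is nonnegative:
$$-\sum_{i\ne j}q_{ij}p_{ij}\frac{P_{ij}-Q_{ij}}{Q_{ij}}\ge0 .$$
The inequality follows because $\sum_{i\ne j}q_{ij}p_{ij}=1$. □

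*Proof of Theorem 3.2.* Let $C\supseteq C_{\pi^\star}$. Apply Lemma A.1 conditionally on $\mathcal F_{t-1}$, with $P=P_t$. It shows that $e^{Z_t(C)}$ is a nonnegative supermartingale starting at 1. Ville's inequality gives $\mathbb P(\exists t:Z_t(C)\ge\beta)\le e^{-\beta}$.

In full mode, the cover of every false answer contains the single region $C_{\pi^\star}$. In pair mode, it contains one of the $m$ regions $C_{j\succeq i}$ with $j\succ_{\pi^\star}i$, and we take a union bound over these. In both modes the exceptional event has probability at most $\delta$ and does not depend on the claim. □

## B Sample Complexity Analysis

We prove Theorem 3.3. The sampling rule does not depend on $\delta$, so we let it run forever. Put
$$\Gamma(p)=\max_{|w|=1}\min_{C\in\mathfrak C_a}S_C(w;p),\qquad\Gamma=\Gamma(P).$$
By homogeneity, $1/\Gamma$ equals $T_{\rm ord}(P)$ in full mode and $T_{\rm pair}(P)$ in pair mode.

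**Step 1: the candidate is locally correct.** The rows of $P$ are totally ordered entrywise. Hence $P\in C_\pi$ for every $\pi$ that weakly sorts its row sums, and every such $\pi$ has answer $a$. If $p$ is close enough to $P$, a ranking that sorts the row sums of $p$ also weakly sorts those of $P$. So $a_t=a$ whenever $p_t$ is close enough to $P$.

No $C\in\mathfrak C_a$ contains $P$. In full mode this is Assumption 2.2. In pair mode, $P\in C_{j\succeq i}$ would give a sorting ranking with $j$ above $i$, which is impossible for $(i,j)\in E_a$. The uniform design thus gives each $C\in\mathfrak C_a$ a positive price, so $\Gamma>0$.

**Step 2: the forecasts converge.** In each of the first $t$ rounds, a given pair has conditional probability at least $t^{-1/4}/m$. By the Chernoff bound, its count is at least $t^{3/4}/(2m)$ except with probability $e^{-t^{3/4}/(8m)}$.

The outcomes on that pair can be read from an i.i.d. sequence. After $n$ of them, the forecast is within $1/n$ of their mean. Sum Hoeffding's inequality over $n\ge t^{3/4}/(2m)$ and over pairs. For each $r>0$ this gives constants $c_1,c_2>0$ with
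$$\mathbb P(\|p_{t+1}-P\|_\infty>r)\le c_1e^{-c_2t^{3/4}} .$$
Therefore the events $\mathcal E_t=\{\|p_s-P\|_\infty\le r\text{ for all }s\ge\sqrt t\}$ satisfy $\sum_t\mathbb P(\mathcal E_t^c)<\infty$.

**Step 3: the evidence has the optimal drift.** Choose $c>0$ so that all matrices near $P$ have entries in $[c,1-c]$. By Lemma A.1, $S_C(w;p)$ is then the minimum of a continuous function over a fixed compact set. It is jointly continuous, and so $\Gamma(\cdot)$ is continuous at $P$.

Suppose $\|p_s-P\|_\infty\le r$ with $r$ small, and let $C\in\mathfrak C_a$. The conditional mean of the $s$th increment of $Z(C)$ is
$$\sum_{i\ne j}q_{s,ij}P_{ij}\ln\frac{p_{s,ij}}{Q^C_{s,ij}},$$
which differs from $S_C(q_s;p_s)$ by at most $2r\ln(1/c)$. By Step 1 and the choice of $w_s$,
$$S_C(q_s;p_s)\ge(1-s^{-1/4})\big(\Gamma(p_s)-1/s\big).$$
Given $\varepsilon\in(0,\Gamma/3)$, we can thus fix $r$ and $s_0$ such that the conditional mean is at least $\Gamma-\varepsilon$ whenever $s\ge s_0$ and $\|p_s-P\|_\infty\le r$.

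**Step 4: assembly.** The entries of $p_s$ are at least $1/(s+1)$. By Lemma A.1, the $s$th increment is at most $\ln(s+1)$ in absolute value. By the Azuma–Hoeffding inequality, the martingale part of $Z_t(C)$ is at least $-\varepsilon t$, except with probability $\exp(-\varepsilon^2t/(2\ln^2(t+1)))$.

Outside these exceptions and on $\mathcal E_t$, every $C\in\mathfrak C_a$ satisfies
$$Z_t(C)\ge(t-\sqrt t)(\Gamma-\varepsilon)-\sqrt t\ln(t+1)-\varepsilon t\ge(\Gamma-3\varepsilon)t$$
for all $t$ beyond some deterministic $t_1$. The exceptional probabilities are summable and do not depend on $\delta$. Summing $\mathbb P(\tau>t)$ gives
$$\mathbb E[\tau]\le\frac{\beta}{\Gamma-3\varepsilon}+O(1),$$
where the remainder does not depend on $\delta$. Let $\delta\to0$ and then $\varepsilon\to0$.

**Step 5: the lower bound.** We use Lemma 1 of Kaufmann et al. (2016). It says that if $N$ is the vector of pair counts at a bounded stopping time, and the event $\mathcal A$ is determined by that time, then
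$$D(\mathbb E_P[N];P,Q)\ge\mathrm{kl}\big(\mathbb P_P(\mathcal A),\mathbb P_Q(\mathcal A)\big).$$

Take a $\delta$-correct algorithm with $\mathbb E_P[\tau]<\infty$, and let $w$ be its expected counts at $\tau$. Let $\pi$ be wrong, and let $Q\in C_\pi$ attain $S_{C_\pi}(w;P)$ with entries in $(0,1)$. Apply the lemma at $\tau\wedge n$ to $\mathcal A=\{\tau\le n,\ \hat a=a\}$. We have $\mathbb P_Q(\mathcal A)\le\delta$ and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. Letting $n\to\infty$ gives
$$S_{C_\pi}(w;P)\ge(1-\delta)\ln(1/\delta)-\ln2 .$$
Hence $\mathbb E_P[\tau]=|w|\ge T_{\rm ord}(P)\,[(1-\delta)\ln(1/\delta)-\ln2]$. □

Restricting $Q$ to BT matrices in Step 5 gives the benchmark $T_{\rm BT}$.

For a fixed positive design $w$ of size one, the forecasts of Algorithm 1 converge to $P$ almost surely. The conditional means in Step 3 then converge to $S_C(w;P)$ for any region $C$, and the martingale part is $o(t)$ by Step 4 and Borel–Cantelli. Thus $Z_t(C)/t\to S_C(w;P)$.

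## C Transferring Evidence between Models

Throughout, $P=P^\theta$. Put
$$h=2\sqrt\eta,\qquad\gamma=\eta h,\qquad H(x,y)=\frac{xy}{x+y}.$$
We use Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$ and two facts about the logistic function. First, $4\sigma'(x)=1-\tanh^2(x/2)\ge1-x^2/4$, so
$$\sigma'(x)\ge(1-\eta)/4\qquad\text{for }|x|\le h.\tag{2}$$
Second, by Taylor's formula,
$$\mathrm{kl}(\sigma(x),\sigma(x+y))=\int_0^y(y-r)\,\sigma'(x+r)\,dr\le y^2/8.\tag{3}$$
It follows from (3) that, for every $z\in\mathbb R^K$,
$$D(w;P^\theta,P^{\theta+z})\le\frac18\sum_{i<j}w_{ij}(z_i-z_j)^2\le\frac14\sum_id_iz_i^2.\tag{4}$$

### C.1 Step 1: product designs inside windows

Fix weights $b_i>0$. For $s\in[0,h)$, group the models into *windows* according to which interval $[s+nh,\,s+(n+1)h)$, $n\in\mathbb Z$, contains their score. For distinct $i,l$ in a window $V$, set
$$u^s_{il}=\frac{b_ib_l}{b(V)},\qquad b(V)=\sum_{l\in V}b_l .$$
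Pairs in different windows get weight zero. Let $u(b)$ be the average of $u^s$ over uniform $s$. Then $|u(b)|\le\frac12\sum_ib_i$. Two models with a score gap of at most $\gamma$ share a window with probability at least $1-\eta$.

Averaging over shifts is the device of Hochbaum and Maass (1985). Tang et al. (2025) observed that product designs preserve a transitive order. Identity (5) below is a case of the Hodge decomposition of Jiang et al. (2011).

**Lemma C.1.** *For every $s$ and every preference matrix $Q$, there is $x^s\in\mathbb R^K$ with*
$$D(u^s;P,Q)\ge\frac{(1-\eta)^2}8\sum_ib_i(x^s_i)^2 .$$
*Moreover, $x^s_j-x^s_i\ge\theta_i-\theta_j$ whenever $Q\in C_{j\succeq i}$, $\theta_i>\theta_j$, and $i$ and $j$ share a window.*

*Proof.* The matrix $G=Q-P$ is antisymmetric. For $i$ in a window $V$, put $y_i=\sum_{l\in V}b_lG_{il}/b(V)$. Antisymmetry gives $\sum_{i\in V}b_iy_i=0$. With all sums taken over $V$, we get
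$$\sum_{i<l}u^s_{il}G_{il}(y_i-y_l)=\sum_ib_iy_i^2=\sum_{i<l}u^s_{il}(y_i-y_l)^2 .$$
Consequently
$$\sum_{i<l}u^s_{il}G_{il}^2=\sum_ib_iy_i^2+\sum_{i<l}u^s_{il}(G_{il}-y_i+y_l)^2.\tag{5}$$
Summing over windows and applying Pinsker's inequality gives $D(u^s;P,Q)\ge2\sum_ib_iy_i^2$.

Now let $Q\in C_{j\succeq i}$ with $i,j\in V$ and $\theta_i>\theta_j$. All score differences within $V$ lie in $[-h,h]$, so (2) gives
$$y_j-y_i\ge\sum_{l\in V}\frac{b_l}{b(V)}(P_{il}-P_{jl})\ge\frac{1-\eta}4(\theta_i-\theta_j).$$
Take $x^s=4y/(1-\eta)$. □

### C.2 Step 2: from windows to one score vector

A *long inversion* of $\pi$ is a pair with $j\succ_\pi i$ and $\theta_i-\theta_j\ge\gamma$.

**Lemma C.2.** *Suppose that $\pi$ has no long inversion and $Q\in C_\pi$. Then there is $z$ such that $\theta+z$ fits $\pi$ and*
$$\kappa\,D(u(b);P,Q)\ge\frac18\sum_ib_iz_i^2 .$$

*Proof.* Put $r_i=\mathbb E_s|x^s_i|/(1-\eta)$. We claim that
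$$\theta_i-r_i\le\theta_j+r_j\qquad\text{whenever }j\succ_\pi i.\tag{6}$$
This is clear if $\theta_i\le\theta_j$. Otherwise the gap is less than $\gamma$, so $i$ and $j$ share a window with probability at least $1-\eta$. On that event, Lemma C.1 gives $|x^s_i|+|x^s_j|\ge\theta_i-\theta_j$. Taking expectations proves (6).

Define
$$\theta'_j=\max\{\theta_i-r_i:\ i=j\text{ or }j\succ_\pi i\}.$$
The vector $\theta'$ fits $\pi$, since a higher-ranked model takes the maximum over a larger set. By (6), $z=\theta'-\theta$ satisfies $|z_j|\le r_j$. Lemma C.1 and Jensen's inequality now give
$$D(u(b);P,Q)\ge\frac{(1-\eta)^2}8\sum_ib_i\,\mathbb E_s(x^s_i)^2\ge\frac{(1-\eta)^4}8\sum_ib_iz_i^2.\qquad\square$$

### C.3 Step 3: excluding long inversions

Let $\mathcal G$ be a graph on the models. Let $v(\mathcal G)$ be the design with weight $4\kappa/\eta^3$ on each edge. A model $l$ is a *pivot* for $(i,j)$ if $\theta_j\le\theta_l\le\theta_i$ and each of $i,j$ is equal or adjacent to $l$.

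**Lemma C.3.** *If $\theta_i-\theta_j\ge\gamma$ and $(i,j)$ has a pivot in $\mathcal G$, then $S_{C_{j\succeq i}}(v(\mathcal G))\ge1$.*

*Proof.* The interval $[\theta_j-\theta_l,\theta_i-\theta_l]$ contains 0 and has length at least $\gamma$. Its intersection with $[-\gamma,\gamma]$ therefore has length at least $\gamma$. By (2), $P_{il}-P_{jl}\ge(1-\eta)\gamma/4$.

For $Q\in C_{j\succeq i}$, the matrix $G=Q-P$ thus satisfies $G_{jl}-G_{il}\ge(1-\eta)\gamma/4$. Using Pinsker's inequality, $G_{ll}=0$ and $\gamma^2=4\eta^3$,
$$D(v(\mathcal G);P,Q)\ge\frac{4\kappa}{\eta^3}\cdot2(G_{il}^2+G_{jl}^2)\ge\frac{4\kappa}{\eta^3}\cdot\frac{(1-\eta)^2\gamma^2}{16}\ge1.\qquad\square$$

**Lemma C.4.** *There is a graph $\mathcal G$ with at most $3K$ edges such that $S_{C_\pi}(v(\mathcal G))\ge1$ for every $\pi$ with a long inversion.*

*Proof.* Let $o_1$ be a model of lowest score. Recursively, let $o_{r+1}$ have the lowest score among models scoring at least $\theta_{o_r}+\gamma$. Cluster $r$ consists of the models with scores in $[\theta_{o_r},\theta_{o_r}+\gamma)$. The clusters partition the models. Join each member of cluster $r$ to those of $o_r,o_{r+1},o_{r+2}$ that exist and differ from it.

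Take a long inversion $j\succ_\pi i$, with $i$ in cluster $r$ and $j$ in cluster $r'$. Then $r>r'$. If $r\le r'+2$, the model $o_r$ is a pivot. Lemma C.3 applies because $C_\pi\subseteq C_{j\succeq i}$.

If $r\ge r'+3$, consider the sequence $i,\,o_{r-1},\,\dots,\,o_{r'+2},\,j$. Each step lowers the score by at least $\gamma$ and the cluster index by at most two. Since $\pi$ ranks the last term above the first, it reverses some step. The previous case applies to that step. □

### C.4 Step 4: general claims

*Proof of Theorem 4.1.* Let $d$ be the degree vector of $w$. With $\mathcal G$ from Lemma C.4, set
$$w'=\kappa\,u(2d)+v(\mathcal G).$$
The size bound follows from $\sum_id_i=2|w|$.

If $\pi$ has a long inversion, its price is at least 1 by Lemma C.4. Otherwise take any $Q\in C_\pi$ and the vector $z$ of Lemma C.2. By (4),
$$D(w';P,Q)\ge\frac14\sum_id_iz_i^2\ge D(w;P^\theta,P^{\theta+z})\ge B_\pi(w).\qquad\square$$

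*Proof of Theorem 4.2(a).* Prices are nondecreasing, so the infimum defining $T_{\rm BT}$ may be taken over positive designs. Apply Theorem 4.1 to each of them. □

### C.5 Step 5: pairwise claims

For $(i,j)\in E_a$, stability gives $\theta_i>\theta_j$. Put $\rho_{ij}=8/(\theta_i-\theta_j)^2$. The next two lemmas give a necessary condition under BT and a sufficient condition under the ordinal model.

**Lemma C.5.** *If $w$ is feasible for $T_{\rm BT}$ and $(i,j)\in E_a$, then $\rho_{ij}\le\min\{d_i,d_j\}$ and*
$$\rho_{ij}\le H(d_i,d_j)\Big(1+\frac{2w_{ij}}{d_i+d_j}\Big)\le H(d_i,d_j)+\frac{w_{ij}}2 .$$

*Proof.* Let $g=\theta_i-\theta_j$ and $x\in[0,1]$. Lower $\theta_i$ by $xg$ and raise $\theta_j$ by $(1-x)g$. The result ties $i$ with $j$, so it fits a wrong ranking. Feasibility and the first inequality in (4) give
$$\rho_{ij}\le d_ix^2+d_j(1-x)^2+2w_{ij}x(1-x).$$
Take $x=0$, $x=1$ and $x=d_j/(d_i+d_j)$, and use $x(1-x)\le1/4$. □

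**Lemma C.6.** *Let $b>0$, and let $y$ be a design with $H(b_i,b_j)+y_{ij}\ge\rho_{ij}$ on $E_a$. Let $\mathcal G$ have $e(\mathcal G)$ edges and a pivot for every pair in $E_a$. Then*
$$T_{\rm pair}\le\kappa\Big(\frac12\sum_ib_i+|y|+\frac{4e(\mathcal G)}{\eta^3}\Big).$$

*Proof.* We show that $\kappa(u(b)+y)+v(\mathcal G)$ is feasible. Lemma C.3 handles the pairs with gap $g\ge\gamma$.

Let $g<\gamma$ and $Q\in C_{j\succeq i}$. The inequality $x_j-x_i\ge g$ implies $b_ix_i^2+b_jx_j^2\ge H(b_i,b_j)g^2$. Averaging Lemma C.1 over $s$ therefore gives
$$D(u(b);P,Q)\ge(1-\eta)^3H(b_i,b_j)\,g^2/8 .$$
Also $Q_{ij}\le1/2$, so (2) and Pinsker's inequality give $D(y;P,Q)\ge(1-\eta)^2y_{ij}g^2/8$. The sum of these two bounds is at least $1/\kappa$. □

*Proof of Theorem 4.2(b)–(d).* Let $w$ be positive and feasible for $T_{\rm BT}$. In each case we apply Lemma C.6 and then take the infimum over $w$.

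*Part (b).* Take $b=d$ and $y=w/2$, which are admissible by Lemma C.5. For $\mathcal G$ we use the standard two-hop construction on a line (Alon and Schieber, 1987). Sort the models by score, join the median to all the others, and recurse on the two sides. This uses at most $K\log_2K$ edges. The first median that separates $i$ from $j$, or equals one of them, is a pivot for $(i,j)$.

*Part (c).* Let $A$ be the top set. Put $n=\lfloor1/\eta\rfloor$ and $M=8/(\eta\Delta^2)$. List the models outside $A$ as $j_1,j_2,\dots$ by nonincreasing score. Separately, sort their degrees as $d_{(1)}\ge d_{(2)}\ge\cdots$. Define
$$b'_i=d_i\ \ (i\in A),\qquad b'_{j_r}=M\ \ (r\le n),\qquad b'_{j_r}=d_{(r-n)}\ \ (r>n).$$
Then $\frac12\sum_ib'_i\le|w|+4/(\eta^2\Delta^2)$.

Fix $i\in A$. If $r\le n$, then $b'_i\ge\rho_{ij_r}$ and $b'_{j_r}\ge\rho_{ij_r}/\eta$. Hence $H(b'_i,b'_{j_r})\ge\rho_{ij_r}/(1+\eta)$.

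Now let $r>n$. At most $n$ models $j$ have $w_{ij}>\eta d_i$. So at least $r-n$ of $j_1,\dots,j_r$ have $w_{ij}\le\eta d_i$. Let $j$ be one of smallest degree among them. Then $d_j\le d_{(r-n)}$ and $\theta_j\ge\theta_{j_r}$. By Lemma C.5,
$$\rho_{ij_r}\le\rho_{ij}\le(1+2\eta)H(d_i,d_j)\le(1+2\eta)H(b'_i,b'_{j_r}).$$
Thus $b=(1+2\eta)b'$ and $y=0$ are admissible. For $\mathcal G$, take the star centred at the $k$th model.

*Part (d).* Put $M=8/(\eta\Delta^2)$ and $b'_i=d_i+M\,\mathbf 1\{i\in F\}$. Every $(i,j)\in E_F$ has $i\in F$, so $b'_i\ge\rho_{ij}/\eta$ and $b'_j\ge\rho_{ij}$. Thus $b=(1+\eta)b'$ and $y=0$ are admissible. For $\mathcal G$, take the $K-1$ pairs of $E_F$. □

For the example following Theorem 4.2, Lemma C.5 gives $d_i\ge8/\Delta^2$ for all $i$, so $T_{\rm BT}\ge4K/\Delta^2$. For the matching upper bound, apply Lemma C.6 with the star at the leader. Give weight $8(1+\eta)/\Delta^2$ to each challenger and $1/\eta$ times that weight to the leader, and let $\eta\to0$ last.

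## D Sharpness and Undirected Collection

### D.1 Proof of Theorem 4.3(a)

**The instance.** There are three tiers $r\in\{0,1,2\}$. Tier $r$ has upper models $U^r_1,\dots,U^r_n$ with score $(4r+1)s$, and lower models $L^r_1,\dots,L^r_n$ with score $(4r-1)s$.

The $3n$ pairs $\{L^r_k,U^{r+1}_k\}$, with superscripts modulo 3, are called *links*. They form a perfect matching, and each has a score gap of $6s$. A *selection* chooses one link for each $r$, so it contains one upper and one lower model from each tier.

The claim asks whether some selection has its lower model ranked above its upper model in all three tiers. Every ranking fitted by $\theta$ answers no, so $\theta$ is stable.

**The BT cost.** Put weight $1/(3n)$ on each link. If $\theta+z$ fits a wrong ranking, then some selection has $z(L)-z(U)\ge2s$ in every tier. Add these three inequalities and regroup the terms by links. This gives $y_0+y_1+y_2\ge6s$, where $y_r$ is the value of $z(L)-z(U)$ on the $r$th selected link.

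Clip each $y_r$ to $[0,6s]$. The sum remains at least $6s$, and no divergence increases. The clipped values satisfy $\sum_ry_r^2\ge12s^2$, and all log-odds involved lie in $[-12s,12s]$. By Pinsker's inequality, the price is at least
$$\frac1{3n}\cdot2\sigma'(12s)^2\cdot12s^2=\frac{s^2}{2n\cosh^4(6s)} .$$
Rescaling the design proves the bound on $T_{\rm BT}$.

**The ordinal cost.** Given a selection, form $\theta'$ by moving both selected models of tier $r$ to the score $4rs$. Define an antisymmetric matrix $\xi$ by setting $\xi_{ij}=-s=-\xi_{ji}$ when $i$ is selected in tier $r$ and $j$ is selected in tier $r+1$ (modulo 3). All its other entries are zero. Put
$$Q_{ij}=\sigma(\theta'_i-\theta'_j+\xi_{ij}).$$

We check that the rows of $Q$ are ordered by $\theta'$.

- If $\theta'_i=\theta'_j$, the two rows are equal.
- If $\theta'_i>\theta'_j$ and at most one of the two is selected, then $\theta'_i-\theta'_j\ge s\ge|\xi_{il}-\xi_{jl}|$ for all $l$.
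- If $\theta'_i>\theta'_j$ and both are selected, then $\theta'_i-\theta'_j\ge4s\ge|\xi_{il}-\xi_{jl}|$ for all $l$.

So $Q\in C_\pi$ for every $\pi$ fitted by $\theta'$. Breaking the three selected ties in favour of the lower models gives a wrong $\pi$.

Now draw the selection uniformly at random. On a link, the log-odds change by $2s-s=s$ with probability $1/n$, and otherwise do not change. On any other pair, they change by $s$ in absolute value if exactly one endpoint is selected, which has probability at most $2/n$. They change by at most $3s$ if both endpoints are selected, which has probability at most $1/n^2$.

By (3), every $w$ feasible for $T_{\rm ord}$ satisfies
$$1\le\mathbb E\,D(w;P,Q)\le|w|\,\frac{s^2}8\Big(\frac2n+\frac9{n^2}\Big).$$
This is the bound on $T_{\rm ord}$. Finally, given $c<2$, fix $n$ with $2/(1+9/(2n))>c$ and let $s\to0$. Then $T_{\rm ord}-cT_{\rm BT}\to\infty$ with $K$ fixed. □

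### D.2 Proof of Theorem 4.3(b)

**The BT cost.** Put $w_{i,i+1}=10/i$, so that $|w|\le10(1+\ln K)$. If $\theta'$ fits a wrong ranking, then $\theta'_{n+1}\ge\theta'_1$ for some $n\ge1$. The differences $x_i=\theta'_i-\theta'_{i+1}$, $i\le n$, then have nonpositive mean.

The function $\varphi(x)=\mathrm{kl}(\sigma(1),\sigma(x))$ is convex, with its minimum at $x=1$. By Jensen's and Pinsker's inequalities,
$$D(w;P^\theta,P^{\theta'})\ge\frac{10}n\sum_{i\le n}\varphi(x_i)\ge10\,\varphi(0)\ge20\big(\sigma(1)-\tfrac12\big)^2>1 .$$

**The ordinal cost.** Let $w$ be feasible, and choose $j\ne1$ with $d_j\le2|w|/(K-1)$. Set $Q_{jl}=1-1/K$ for all $l\ne j$. On pairs not containing $j$, let $Q$ be $P$ clipped to $[1/K,1-1/K]$. Then $Q\in C_\pi$, where $\pi$ puts $j$ first and keeps the other models in order.

A pair containing $j$ has divergence at most $\ln K$. Any other pair has divergence at most $-\ln(1-1/K)\le1/(K-1)$. Hence $1\le|w|(1+2\ln K)/(K-1)$. □

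### D.3 Proof of Proposition 4.4

The upper bound holds because $\theta'_j\ge\theta'_i$ implies $P^{\theta'}\in C_{j\succeq i}$.

For the lower bound, let $l\notin\{i,j\}$ and $\mu\in[\theta_j,\theta_i]$, and define
$$\phi_l(\mu)=\nu_i\,\mathrm{kl}(P_{il},\sigma(\mu-\theta_l))+\nu_j\,\mathrm{kl}(P_{jl},\sigma(\mu-\theta_l)).$$
By (1), there are $\mu_l\in[\theta_j,\theta_i]$ with
$$S_{C_{j\succeq i}}(w)=w_{ij}\,\mathrm{kl}(P_{ij},\tfrac12)+\sum_{l\notin\{i,j\}}\nu_l\,\phi_l(\mu_l).\tag{7}$$

Let $\psi(\mu)=\nu_i(\theta_i-\mu)^2+\nu_j(\theta_j-\mu)^2$, and let $\mu^\star\in[\theta_j,\theta_i]$ be its minimiser. Let $\lambda_l$ be the minimum of $\sigma'$ on $[\theta_j-\theta_l,\theta_i-\theta_l]$. Since $\ln\sigma'$ is 1-Lipschitz, the maximum on that interval is at most $e^g\lambda_l$. The integral formula in (3) gives
$$\phi_l(\mu^\star)\le\tfrac12e^g\lambda_l\psi(\mu^\star)\le\tfrac12e^g\lambda_l\psi(\mu_l)\le e^g\phi_l(\mu_l).$$
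Moving both $\theta_i$ and $\theta_j$ to $\mu^\star$ gives a BT alternative. Its cost is the right side of (7) with every $\mu_l$ replaced by $\mu^\star$. Therefore $B_{ij}\le e^gS_{C_{j\succeq i}}(w)$. □
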